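# A SECOND-ORDER MAXIMUM PRINCIPLE UNDER STATE CONSTRAINTS: ONE MULTIPLIER OUTSIDE AN EXCEPTIONAL SET OF TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local minimizers of a Mayer problem for a Lipschitz differential inclusion or control system that admits a Lipschitz convex linearization. The state and terminal constraint sets have Clarke tangent cones with nonempty interior. Smooth terminal equalities are allowed if the initial set is, for instance, convex. We first prove the second-order maximum principle of Frankowska, Hoehener and Tonon without inward pointing conditions and without second-order tangents. We then make the multiplier independent of the critical direction. If the cone of multipliers has finite dimension $d+1$, one multiplier satisfies both this principle and the integral second-order inequality for all critical variations vanishing near a fixed set of at most $d$ instants. The number $d$ is optimal. If the cone has any dimension but contains no line, the exceptional set is locally finite wherever the multipliers are locally finite dimensional. An example shows that the last restriction cannot be dropped.

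*2020 Mathematics Subject Classification:* 49K15, 49K21, 34A60, 52A35.

*Key words:* optimal control, state constraints, second-order maximum principle, critical directions, colorful Helly theorem.

## 1. Introduction

Consider first a smooth problem with finitely many constraints,
$$\text{Minimize } \{\phi(x)\mid G(x)\le 0,\ H(x)=0\}.$$
If $\bar x$ is a local minimizer and $L$ is the Lagrangian, then for every critical direction $y$ there is a nonzero multiplier $m$ with
$$L_{xx}(\bar x,m)yy\ge 0. \tag{1}$$
In general the quantifiers cannot be exchanged, even under the Mangasarian–Fromovitz condition. See [3] for rank assumptions under which they can.

The same difficulty occurs in optimal control. Frankowska, Hoehener and Tonon [14] considered a Mayer problem for $\dot x\in\widetilde F(t,x)$ under state constraints. For a critical direction $y$ along a strong local minimizer $\bar x$, they found a costate $q$ of the maximum principle that also satisfies
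$$\max_{v\in d_xF(t,\bar x(t),\dot{\bar x}(t))(y(t))}\langle q(t),v\rangle=\langle q(t),\dot y(t)\rangle\quad\text{a.e.}, \tag{2}$$
where $F=\operatorname{co}\widetilde F$. This second-order maximum principle [14, Theorems 4.8, 5.10, 6.6, 6.9] requires an inward pointing condition, a quadratic estimate along $y$, and the existence of an admissible second-order variation. Its costate depends on $y$.

Later work developed the integral condition for smooth control systems. Bonnans, Dupuis and Pfeiffer [10] obtained it for Pontryagin multipliers. Frankowska and Osmolovskii [15] treated general control sets and inequality constraints by separation, and Ioffe [17] and Deng and Zhang [12] allowed endpoint equalities. In the general statements of these works, the multiplier is again chosen after the direction. A pointwise condition of another type, involving a matrix adjoint, is given in [13].

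The closest direction-free results known to us are the index theorems for smooth problems, see [4, 5] and [1, Chapter 20]. They bound the index of the second variation on a *subspace* of critical directions. They do not cover one-sided directions or condition (2).

We prove three results under the assumptions (A1)–(A3) of Section 3. These ask for Lipschitz dynamics with a Lipschitz convex linearization, and for Clarke tangent cones with nonempty interior to the state and terminal sets. When terminal equalities are present, they also ask for unique nearest points in the initial set.

* Condition (2) holds for every critical direction, with none of the three requirements listed above (Theorem 4.3).
* If the cone of multipliers has finite dimension $d+1$, there are **one** multiplier and at most $d$ instants such that (2) and the integral inequality hold for **all** critical variations vanishing near these instants (Theorem 4.5). Normality is not assumed, and the variations may be one-sided and may overlap.
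* State constraints can make this cone infinite dimensional. If it contains no line, the same conclusion holds with an exceptional set that is locally finite wherever the multipliers are locally finite dimensional (Theorem 4.6). For control systems this includes all interior arcs and regular boundary arcs.

The integral inequality for one direction, included in Theorem 4.3, is of the type found in [15, 17, 12]. On a subspace where an index bound $d$ is available, that bound already implies the integral assertion of Theorem 4.5. The point of our theorem is that it covers the whole cone, and (2) as well.

The proof uses the fact that variations with disjoint supports can be superposed. We choose such variations continuously as functions of the multiplier and conclude by a degree argument, as is done on subspaces in index theory. The continuous choice follows the topological method of Aharoni and Haxell [2]. It rests on a connectivity property of families of intervals, which also follows from the shellability theorem of Billera and Myers [8]. Lemma 2.5 is a version for intervals of the colorful Helly theorems of [7, 18].

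Section 2 contains preliminaries, and Section 3 constructs second-order variations of constrained trajectories. The optimality conditions are proved in Section 4 and specialized to control systems in Section 5. Section 6 shows that the exceptional sets cannot be avoided.

## 2. Preliminaries

We use the notation of [6, 14]. Thus $T^\flat_K$ and $T_K^{\flat(2)}$ are the first and second-order adjacent sets, and $C_K$ and $N_K$ are the Clarke tangent and normal cones. The open unit ball is $B$. A closed convex process is a set-valued map whose graph is a closed convex cone.

We recall two known results.

**Lemma 2.1** ([19, Theorem 2]). *Let $K\subset\mathbb R^n$ be closed and $x\in K$. Then $v\in\operatorname{int}C_K(x)$ if and only if, for some $\rho>0$,*
$$x'+[0,\rho]B(v,\rho)\subset K\qquad\forall\,x'\in K\cap B(x,\rho).$$

Consequently such pairs $(x,v)$ form an open subset of $K\times\mathbb R^n$, and $\rho$ can be chosen uniformly on its compact subsets.

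**Lemma 2.2** ([11, 16]). *Let $\widetilde F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have nonempty compact values contained in $k(t)\overline B$, where $k\in L^1$. Let it be measurable in $t$ and $k(t)$-Lipschitz in $x$, and put $F=\operatorname{co}\widetilde F$. There is a constant $C_0$ with the following property. Suppose that $P$ is a compact subset of a Euclidean space, $P\ni s\mapsto x_s\in W^{1,1}$ is continuous, $\varepsilon>0$, and*
$$\int_0^1\operatorname{dist}_{F(t,x_s(t))}(\dot x_s(t))\,dt\le\varepsilon\qquad\forall\,s\in P.$$
*Then there are solutions $\tilde x_s$ of $\dot x\in\widetilde F(t,x)$, continuous in $s$ for the uniform norm, with $\tilde x_s(0)=x_s(0)$ and $\|\tilde x_s-x_s\|_\infty\le C_0\varepsilon$.*

This is the continuous Filippov theorem [11] for $F$, followed by the continuous relaxation theorem [16]. The parameter can be adjoined as a constant state.

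We turn to intervals. We use the following classical fact:

(G) *If a family of nonempty compact intervals in $[0,1]$ has no $d+1$ pairwise disjoint members, then some set of at most $d$ points meets all its members.*

For finite families, one repeatedly selects the smallest right endpoint. The general case follows from the compactness of $[0,1]^d$.

Let $V$ be a finite indexed family of nonempty compact intervals and let $r\ge1$. Denote by $X_r(V)$ the simplicial complex generated by the pairwise disjoint subfamilies of $V$ having at least $r$ members.

**Lemma 2.3.** *If $X_r(V)$ is nonempty, it is $(r-2)$-connected.*

P r o o f. For $r=1$ the assertion only says that the complex is nonempty. We use induction on the size of $V$, for all $r$ at once. Let $r\ge2$, and let $I\in V$ have the smallest right endpoint $b$. Every member meeting $I$ contains $b$.

If no other member meets $I$, then $X_r(V)$ is a cone with apex $I$. Otherwise let $I'$ be another member meeting $I$, and let $W$ consist of the members disjoint from $I'$. No member of $W$ meets $I$. Hence $X_{r-1}(W)\subset X_r(V\setminus\{I'\})$.

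If $X_{r-1}(W)$ is empty, then $X_r(V)=X_r(V\setminus\{I'\})$. If not, $X_r(V)$ is the union of $X_r(V\setminus\{I'\})$ and the cone over $X_{r-1}(W)$ with apex $I'$. Both are $(r-2)$-connected, and their intersection $X_{r-1}(W)$ is $(r-3)$-connected. The union is therefore $(r-2)$-connected [9, Lemma 10.3]. □

**Lemma 2.4.** *Let $X$ be a metric space homeomorphic to a finite simplicial complex of dimension at most $d$, and let $Y\subset X$ be compact. Let $f_1,\dots,f_N$ be continuous on $X$, and let $I_1,\dots,I_N$ be nonempty compact intervals. Suppose that for each $m\in Y$ there are $d+1$ indices $i$ with pairwise disjoint $I_i$ and $f_i(m)<0$.*

*Then there is a continuous $\theta:Y\to\mathbb R^N_+\setminus\{0\}$ such that, for each $m\in Y$, the indices with $\theta_i(m)>0$ have pairwise disjoint $I_i$ and satisfy $f_i(m)<0$.*

P r o o f. Subdivide $X$, and let $X'$ be the subcomplex generated by the simplices meeting $Y$. By compactness, if the subdivision is fine enough, each vertex of $X'$ can be assigned $d+1$ indices with disjoint intervals whose functions are negative on the closed star of that vertex in $X'$.

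For a simplex $\sigma$ of $X'$, let $V_\sigma$ collect the indices assigned to its vertices. Then $V_\sigma$ increases with $\sigma$, and $f_i<0$ on $\sigma$ for $i\in V_\sigma$. By Lemma 2.3, $X_{d+1}(V_\sigma)$ is $(d-1)$-connected. Since $\dim X'\le d$, successive extension over the skeleta gives a continuous map on $X'$ sending each $\sigma$ into $X_{d+1}(V_\sigma)$. Let $\theta$ be its barycentric coordinates. □

**Lemma 2.5.** *Let $X\subset\mathbb R^d$ be nonempty, compact and convex. Consider a family of pairs $(I,f)$, where $I\subset[0,1]$ is a nonempty compact interval and $f$ is a linear form. Suppose that for every finite subfamily with pairwise disjoint intervals, all its forms are nonnegative at some point of $X$.*

*Then there are $m\in X$ and a set $S$ of at most $d$ points such that $f(m)\ge0$ whenever $I\cap S=\emptyset$.*

P r o o f. Otherwise, by (G) and compactness, finitely many pairs satisfy the hypothesis of Lemma 2.4 with $Y=X$. Put $f_m=\sum_i\theta_i(m)f_i$ and regard it as a vector. By Brouwer's theorem, some $m_0$ is the projection of $m_0+f_{m_0}$ onto $X$. Then $\max_Xf_{m_0}=f_{m_0}(m_0)<0$. This contradicts the hypothesis for the pairs with $\theta_i(m_0)>0$. □

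## 3. Second-order variations of constrained trajectories

Throughout Sections 3–5, $\bar x$ is a strong local minimizer, that is, a local minimizer for the uniform norm, of the problem
$$\begin{cases}\text{Minimize }\varphi(x(1))\text{ over }x\in W^{1,1}([0,1];\mathbb R^n),\\ \dot x(t)\in\widetilde F(t,x(t))\ \text{a.e.},\qquad x(t)\in K\ \ \forall\,t\in[0,1],\\ x(0)\in K_0,\quad x(1)\in K_1,\quad g(x(1))=0.\end{cases} \tag{3}$$
Here $g:\mathbb R^n\to\mathbb R^l$, and $l=0$ means that there is no equality constraint. Derivatives of $\varphi$ and $g$ are taken at $\bar x(1)$. Cones to $K_0$ and $K_1$ are taken at $\bar x(0)$ and $\bar x(1)$.

Put $F=\operatorname{co}\widetilde F$, $\mathcal L(t)=T_{F(t,\bar x(t))}(\dot{\bar x}(t))$, and
$$\mathcal D(t)\xi:=d_xF(t,\bar x(t),\dot{\bar x}(t))(\xi)=\operatorname*{Liminf}_{h\to0+}\frac{F(t,\bar x(t)+h\xi)-\dot{\bar x}(t)}{h}.$$
We impose the following assumptions.

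**(A1)** For some $k\in L^1$ with $k\ge1$, the hypotheses of Lemma 2.2 on $\widetilde F$ hold in a closed tube around $\bar x$.

**(A2)** The sets $K_0,K,K_1$ are closed, $\operatorname{int}C_{K_1}\ne\emptyset$, and $\operatorname{int}C_K(\bar x(t))\neq\emptyset$ for all $t$. The maps $\varphi$ and $g$ are twice differentiable. If $l\ge1$, every point near $\bar x(0)$ has a unique nearest point in $K_0$.

**(A3)** We are given $k(t)$-Lipschitz closed convex processes $\mathcal A(t):\mathbb R^n\rightsquigarrow\mathbb R^n$ with nonempty values. Their graphs depend measurably on $t$, and for a.e. $t$ we have $\mathcal A(t)\xi\subset\mathcal D(t)\xi$ for all $\xi$.

Composing $\widetilde F(t,\cdot)$ with the projection onto the section of the tube, we may assume that (A1) holds for all $x$.

Under (A1), the sets $\mathcal D(t)\xi$ are closed and convex, and by [6, Proposition 5.2.6]
$$\mathcal D(t)0=\mathcal L(t),\qquad \mathcal D(t)\xi+\mathcal L(t)=\mathcal D(t)\xi. \tag{4}$$
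The graph of $\mathcal D$ is measurable, since $h$ can be restricted to rational values. We often omit the argument $t$.

**Definition.** An arc $y\in W^{1,1}$ is a *critical direction* if

* (C1) for a.e. $t$, $\ \dot y+\mathcal A\xi\subset\mathcal D(y+\xi)$ for all $\xi\in\mathbb R^n$;
* (C2) $y(0)\in T^\flat_{K_0}$, $\ y(1)\in T^\flat_{K_1}$, and $\max_t\operatorname{dist}_K(\bar x(t)+hy(t))=o(h)$;
* (C3) $\langle\nabla\varphi,y(1)\rangle\le0$ and $g'y(1)=0$.

For such $y$, let $\mathcal F(y;t)$ be the set of $v\in\mathbb R^n$ such that, for every $(\xi,a)\in\operatorname{Gr}\mathcal A(t)$,
$$\operatorname{dist}_{F(t,\bar x+hy+\varepsilon\xi)}(\dot{\bar x}+h\dot y+h^2v+\varepsilon a)=o(h^2+\varepsilon)\quad\text{as }(h,\varepsilon)\to0,\ h,\varepsilon\ge0. \tag{5}$$

**Definition.** A *second-order correction* along a critical direction $y$ is a tuple $\tau=(v,\kappa,w_0,w_1)\in L^1\times C([0,1];\mathbb R^n)\times\mathbb R^n\times\mathbb R^n$ such that

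* (V1) $\operatorname{dist}_{F(t,\bar x+hy)}(\dot{\bar x}+h\dot y)\le\beta(t)h^2$ a.e., for some $\beta\in L^1$ and all small $h$;
* (V2) $v(t)\in\mathcal F(y;t)$ a.e.;
* (V3) $w_0\in T^{\flat(2)}_{K_0}(\bar x(0),y(0))$, $\ w_1\in T^{\flat(2)}_{K_1}(\bar x(1),y(1))$, and $\max_t\operatorname{dist}_K(\bar x+hy+h^2\kappa)=o(h^2)$.

The components of $\tau$ are not linked by a differential equation. By (A3), $y=0$ is critical and $\tau=0$ is a correction along it.

**Remark 3.1.** In [14, Section 4], $\operatorname{Gr}\mathcal A(t)$ is the Clarke tangent cone to $\operatorname{Gr}F(t,\cdot)$ at $(\bar x(t),\dot{\bar x}(t))$, and $\mathcal A(t)$ is assumed Lipschitz. Then (A3) holds. The definition of the Clarke cone shows that (C1) reduces to $\dot y\in\mathcal Dy$. It also shows that (5) holds as soon as it holds for $\varepsilon=0$. Control systems are treated in Section 5.

The next lemma uses the convex combinations of [14, Proposition 2.11].

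**Lemma 3.2.** *Let $y$ be critical. For a.e. $t$, the set $\mathcal F(y;t)$ is convex and is invariant under addition of $\mathbb R_+(\mathcal Dy-\dot y)$. Replacing $\mathcal A\xi$ by $\overline{\mathcal A\xi+\mathcal L}$ preserves* (A3), (C1) *and $\mathcal F(y;t)$.*

P r o o f. Convexity follows from that of $F$. The assertions on (A3) and (C1) follow from (4).

Let $x=\bar x+hy+\varepsilon\xi$, let $u_0$ be the velocity appearing in (5), and let $R\geq0$. If $u\in F(t,\bar x)$, then $u$ lies within $O(h+\varepsilon)$ of $F(t,x)$. Using $(1-R\varepsilon)u_0+R\varepsilon u$, we obtain (5) with $a+R(u-\dot{\bar x})$ in place of $a$. Moreover, (5) is preserved under limits in $a$.

If $u\in\mathcal Dy$, then $\dot{\bar x}+hu$ lies within $o(h)+O(\varepsilon)$ of $F(t,x)$. Using $(1-Rh)u_0+Rh(\dot{\bar x}+hu)$, we obtain (5) with $v+R(u-\dot y)$ in place of $v$. □

**Definition.** A *multiplier* is a tuple $m=(\lambda,\eta,\zeta,\psi,p)$ with $\lambda\ge0$, $\eta\in\mathbb R^l$, $\zeta\in N_{K_1}$, $p\in W^{1,1}$, and
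$$\psi(0)=0,\qquad\psi(t)=\int_{[0,t]}\nu\,d\mu\quad(t>0).$$
Here $\mu$ is a finite nonnegative Borel measure, and $\nu(t)\in N_K(\bar x(t))\cap\overline B$ $\mu$-a.e. With $q=p+\psi$, we require

* (i) $\langle\dot p,\xi\rangle+\langle q,a\rangle\le0$ for all $(\xi,a)\in\operatorname{Gr}\mathcal A(t)$, a.e.;
* (ii) $p(0)\in N_{K_0}$;
* (iii) $-q(1)=\lambda\nabla\varphi+g'^*\eta+\zeta$;
* (iv) $\langle q,\dot{\bar x}\rangle=\max_{u\in F(t,\bar x)}\langle q,u\rangle$ a.e.

Condition (i) is the adjoint inclusion $\dot p\in\mathcal A^*(-q)$, and it implies $|\dot p|\le k|q|$. The multipliers, including $0$, form a convex cone $\Lambda$. We put
$$\begin{aligned}Q_m(y,\tau)={}&\tfrac12\big(\lambda\varphi''+\langle\eta,g''\rangle\big)y(1)y(1)-\langle p(0),w_0\rangle-\langle\zeta,w_1\rangle\\&-\int_{[0,1]}\langle\kappa,d\psi\rangle-\int_0^1\langle q,v\rangle\,dt.\end{aligned}$$

In the proofs of Sections 3 and 4 we make the replacement of Lemma 3.2. Condition (i) for the enlarged process is equivalent to (i) and (iv) for the original one.

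We next describe $\Lambda$ as a polar cone. Let $L^1_k$ be the $L^1$ space of the measure $k\,dt$. Consider the separable Banach space $\mathbb D$ of *defects*
$$\delta=(c,\gamma,\alpha,v,\kappa,w_0,w_1)\in\mathbb R\times\mathbb R^l\times L^1_k\times L^1\times C([0,1];\mathbb R^n)\times\mathbb R^n\times\mathbb R^n.$$
We identify $\mathbb R^l$ with the subspace of the component $\gamma$. A multiplier is identified with the functional
$$\begin{aligned}\langle m,\delta\rangle={}&\lambda c+\langle\eta,\gamma\rangle-\int_0^1\big(\langle\dot p,\alpha\rangle+\langle q,v\rangle\big)dt\\&-\int_{[0,1]}\langle\kappa,d\psi\rangle-\langle p(0),w_0\rangle-\langle\zeta,w_1\rangle.\end{aligned} \tag{6}$$
To each $\delta$ we associate the following system for $z\in W^{1,1}$:
$$\begin{cases}\dot z-v\in\mathcal A(z-\alpha)\ \text{a.e.},\qquad z(0)-w_0\in C_{K_0},\\ z(t)-\kappa(t)\in\operatorname{int}C_K(\bar x(t))\quad\forall\,t,\\ z(1)-w_1\in\operatorname{int}C_{K_1},\qquad\langle\nabla\varphi,z(1)\rangle+c<0.\end{cases} \tag{7}$$
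Let $\mathcal C$ be the convex cone of those $\delta$ for which (7) has a solution with $g'z(1)+\gamma=0$.

By Lemma 2.1 and a partition of unity, there is a continuous selection $\omega(t)\in\operatorname{int}C_K(\bar x(t))$. Fix also $\omega_1\in\operatorname{int}C_{K_1}$. Then $\delta^\circ=(-1,0,0,0,-\omega,0,-\omega_1)$ belongs to $\mathcal C$, with $z=0$. Put
$$|m|_\circ=-\langle m,\delta^\circ\rangle+|\eta|,\qquad\Sigma=\{m\in\Lambda\mid|m|_\circ=1\}.$$

**Lemma 3.3.** (a) *$\Lambda$ is the negative polar of $\mathcal C$ in $\mathbb D^*$.*

(b) *For some constant $C$, $\|m\|_{\mathbb D^*}\le C|m|_\circ$ on $\Lambda$. In particular, $\Sigma$ is weak-star compact.*

(c) *Let $\mathbb F\subset\mathbb D$ be a subspace containing $\delta^\circ$ and $\mathbb R^l$. Every linear functional on $\mathbb F$ that is nonpositive on $\mathcal C\cap\mathbb F$ is the restriction of a multiplier.*

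P r o o f. Every $m\in\mathbb D^*$ has the form (6), with $p\in W^{1,1}$, a vector measure $d\psi$, and some $q\in L^\infty$. For $z\in W^{1,1}$ put
$$\delta_z=(-\langle\nabla\varphi,z(1)\rangle,\,-g'z(1),\,z,\,\dot z,\,z,\,z(0),\,z(1)).$$
Integration by parts gives
$$-\langle m,\delta_z\rangle=\langle\lambda\nabla\varphi+g'^*\eta+\zeta+p(1)+\psi(1),z(1)\rangle+\int_0^1\langle q-p-\psi,\dot z\rangle\,dt.$$
So $m$ annihilates all $\delta_z$ exactly when $q=p+\psi$ a.e. and (iii) holds.

The cone $\mathcal C$ is the sum of the subspace of the $\delta_z$ and the product cone defined by
$$\begin{gathered}c<0,\quad\gamma=0,\quad-(\alpha,v)\in\operatorname{Gr}\mathcal A\ \text{a.e.},\\-\kappa(t)\in\operatorname{int}C_K(\bar x(t))\ \ \forall\,t,\quad-w_0\in C_{K_0},\quad-w_1\in\operatorname{int}C_{K_1}.\end{gathered}$$
The polar of this product is described by $\lambda\ge0$, $\zeta\in N_{K_1}$, (ii), (i) (by measurable selection), and the normality of $\nu$ in the decomposition $d\psi=\nu\,d\mu$ with $|\nu|=1$.

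To check the last point, fix $\xi\in\mathbb Q^n$. The set of $t$ with $\xi\in\operatorname{int}C_K(\bar x(t))$ is open. Take $-\kappa=\chi\xi+\varepsilon\omega$, where $\chi\geq0$ is continuous and supported in this set, and let $\varepsilon\to0$. This gives $\langle\xi,\nu\rangle\le0$ $\mu$-a.e. on that set. Hence $\nu(t)\in N_K(\bar x(t))$ $\mu$-a.e. The converse is immediate, and (a) is proved.

Let $\|\delta\|\le1$. Filippov's theorem [6, Theorem 10.4.1] gives a solution of $\dot z-v\in\mathcal A(z-\alpha)$, $z(0)=w_0$, with $\|z\|_\infty$ bounded independently of $\delta$. By Lemma 2.1, $C_K(\bar x(t))$ contains a ball of fixed radius around $\omega(t)$. Thus, for a constant $C$ independent of $\delta$,
$$\delta+C\delta^\circ+\gamma'\in\mathcal C\quad\text{for some }\gamma'\in\mathbb R^l\text{ with }|\gamma'|\le C. \tag{8}$$
Every linear functional $m$ that is nonpositive on $\mathcal C$ therefore satisfies $\|m\|\le C|m|_\circ$. Since $|\cdot|_\circ$ is weak-star continuous, (b) follows.

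By (8), $\mathbb D=\mathbb F+\mathcal C$. The M. Riesz extension theorem extends the functional in (c) to one that is nonpositive on $\mathcal C$. We have just seen that this extension is bounded, so (a) applies. □

We express both second-order conditions through *tests* $(y,\tau)$, where $y$ is critical.

* A *maximality test* has $\tau=(v,0,0,0)$, where $v\in L^1$ vanishes outside $\operatorname{supp}y$ and $\dot y+v\in\mathcal Dy$ a.e. Its defect is $\delta=(0,0,0,\tau)$.
* An *integral test* has a second-order correction $\tau$. Its defect is $\delta=(\frac12\varphi''y(1)y(1),\frac12g''y(1)y(1),0,\tau)$.

A multiplier *passes* a test if $\langle m,\delta\rangle\ge0$. For an integral test this means $Q_m(y,\tau)\ge0$. By (iv), (4) and measurable selection, $m$ satisfies (2) if and only if it passes all maximality tests with direction $y$.

The *support* of a test is the union of the closed supports of $y$, $v$ and $\kappa$, together with $0$ if $w_0\ne0$ and $1$ if $w_1\ne0$. Its *span* is the convex hull of its support. Tests with empty support have zero defect and will be ignored.

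A *packet* $\Pi$ is a finite set of tests of the same kind, with the same direction $y_\Pi$, such that all convex combinations of their components $\tau$ again give tests of that kind. Its support is the union of their supports.

Consider a list of $N$ tests with defects $\delta_1,\dots,\delta_N$, partitioned into packets. A vector $\theta\in\mathbb R^N_+$ is *admissible* if the packets with $\theta_\Pi:=\sum_{i\in\Pi}\theta_i>0$ have pairwise disjoint supports. We call these packets *active* and write $\delta(\theta)=\sum_i\theta_i\delta_i$.

**Theorem 3.4.** *Assume* (A1)–(A3). *Let $P$ be a compact subset of a Euclidean space. Let $s\mapsto\theta(s)$ and $s\mapsto z_s\in W^{1,1}$ be continuous on $P$. Suppose that $\theta(s)$ is admissible and that $z_s$ solves* (7) *for the defect*
$$\delta(\theta(s))=(c_s,\gamma_s,0,v_s,\kappa_s,w_{0,s},w_{1,s}).$$
*Then for every $\varepsilon_0>0$ there are $h>0$ and arcs $x_s$ that satisfy all constraints of* (3), *except possibly $g(x_s(1))=0$, and such that*
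$$\|x_s-\bar x\|_\infty<\varepsilon_0,\qquad\varphi(x_s(1))<\varphi(\bar x(1)),\qquad\big|h^{-2}g(x_s(1))-g'z_s(1)-\gamma_s\big|\le\varepsilon_0.$$
*Moreover, $s\mapsto g(x_s(1))$ is continuous.*

P r o o f. Put $Y_s=\sum\sqrt{\theta_\Pi(s)}\,y_\Pi$, summed over the integral packets. Put $Z_s=\sum\theta_\Pi(s)y_\Pi$, summed over the maximality packets. For $M\ge1$ define
$$x_{h,s}=\bar x+hY_s+h^2(MZ_s+z_s).$$
For an active packet, write $\tau_\Pi(s)=\sum_{i\in\Pi}\theta_i(s)\tau_i/\theta_\Pi(s)$.

*Step 1: the dynamics.* Let $C_1=\max_s\int_0^1(|\dot z_s-v_s|+k|z_s|)\,dt$. We claim that
$$\limsup_{h\to0+}\ \sup_{s\in P}\ h^{-2}\int_0^1\operatorname{dist}_{F(t,x_{h,s})}(\dot x_{h,s})\,dt\le\frac{C_1}{M}. \tag{9}$$
Take $h_j\to0+$ and $s_j\to s$. Passing to a subsequence, assume that the active packets do not depend on $j$, and that $\tau_\Pi(s_j)$ converges for each of them. Let $v_\Pi$ be the first component of the limit. Write
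$$\varepsilon=h_j^2,\qquad z=z_s,\qquad a=\dot z_s-v_s\in\mathcal Az.$$
Up to an error $o(\varepsilon)$ in the integral, we may replace $(x_{h_j,s_j},\dot x_{h_j,s_j})$ by the following pairs.

Outside the active supports, the pair is $(\bar x+\varepsilon z,\ \dot{\bar x}+\varepsilon a)$. The distance is $o(\varepsilon)$ a.e., by (A3).

On the support of an active integral packet with direction $y$, put $h'=h_j\sqrt{\theta_\Pi(s_j)}$. The pair is
$$(\bar x+h'y+\varepsilon z,\ \ \dot{\bar x}+h'\dot y+h'^2v_\Pi+\varepsilon a).$$
Since $h'^2=O(\varepsilon)$, the distance is $o(\varepsilon)$ a.e., by (5).

On the support of an active maximality packet with direction $y$, put $r=\theta_\Pi(s)$. The pair is
$$\big(\bar x+\varepsilon(Mry+z),\ \ \dot{\bar x}+\varepsilon(Mr\dot y+rv_\Pi+a)\big).$$
By homogeneity, (C1) and (A3),
$$u_1:=Mr\dot y+a\in\mathcal D(Mry+z),\qquad u_2:=Mr(\dot y+v_\Pi)\in\mathcal D(Mry).$$
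The distances of $\dot{\bar x}+\varepsilon u_1$ and $\dot{\bar x}+\varepsilon u_2$ to $F(t,\bar x+\varepsilon(Mry+z))$ are therefore at most $o(\varepsilon)$ and $\varepsilon k|z|+o(\varepsilon)$, respectively. Also
$$\Big(1-\frac1M\Big)u_1+\frac1Mu_2=Mr\dot y+rv_\Pi+a-\frac aM.$$
By convexity, the distance in this case is at most $\varepsilon(k|z|+|a|)/M+o(\varepsilon)$.

In all three cases the distance divided by $\varepsilon$ is integrably bounded. This follows from (A1) and, in the second case, (V1). Fatou's lemma now gives (9).

*Step 2: the constraints.* At each $t$, the point $x_{h,s}(t)-h^2(z_s(t)-\kappa_s(t))$ has one of the forms
$$\bar x,\qquad\bar x+h'y_\Pi+h'^2\kappa_\Pi(s),\qquad\bar x+h^2M\theta_\Pi(s)y_\Pi,$$
where $h'=h\sqrt{\theta_\Pi(s)}$. The estimates in (V3) are uniform on the convex hull of a packet, because distance functions are Lipschitz and this hull is compact. With (C2), this shows that for fixed $M$ the point lies within $o(h^2)$ of $K$, uniformly in $(t,s)$.

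Apply Lemma 2.1 to the compact set of pairs $(\bar x(t),z_s(t)-\kappa_s(t))$. We obtain $\rho>0$, **independent of $M$**, such that for each $M$ and all small $h$,
$$B(x_{h,s}(t),\rho h^2)\subset K,\qquad B(x_{h,s}(1),\rho h^2)\subset K_1\qquad\forall\,t,s. \tag{10}$$
The second inclusion is proved in the same way, with $w_{1,s}$ in place of $\kappa_s$.

Likewise, $x_{h,s}(0)-h^2(z_s(0)-w_{0,s})$ lies within $o(h^2)$ of $K_0$. The vectors $z_s(0)-w_{0,s}$ form a compact subset of $C_{K_0}$. Hence $\operatorname{dist}_{K_0}(x_{h,s}(0))=o(h^2)$, uniformly in $s$.

*Step 3: correction.* Translate $x_{h,s}$ by a constant vector so that its initial point becomes a nearest point of $K_0$. This preserves (9). If $l\ge1$, the translation is continuous in $s$, by (A2), and we apply Lemma 2.2 on $P$. If $l=0$, we apply it to each $s$ separately.

Given $\varepsilon'\in\,]0,\rho[$, choose first $M$ large and then $h$ small. We obtain trajectories $x_s$ of $\widetilde F$ that start in $K_0$ and satisfy $\|x_s-x_{h,s}\|_\infty\le\varepsilon'h^2$. By (10), they satisfy the constraints $K$ and $K_1$.

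At most one active direction is nonzero at $t=1$. Thus $c_s=\frac12\varphi''Y_s(1)Y_s(1)$ and $\gamma_s=\frac12g''Y_s(1)Y_s(1)$. Taylor's formula and (C3) give, uniformly in $s$,
$$\varphi(x_s(1))-\varphi(\bar x(1))\le h^2\big(\langle\nabla\varphi,z_s(1)\rangle+c_s+|\nabla\varphi|\varepsilon'+o(1)\big),$$
$$\big|h^{-2}g(x_s(1))-g'z_s(1)-\gamma_s\big|\le\|g'\|\varepsilon'+o(1).$$
Since $\max_s(\langle\nabla\varphi,z_s(1)\rangle+c_s)<0$, it suffices to take $\varepsilon'$ small. □

## 4. Second-order optimality conditions: differential inclusions

Fix a finite list of tests, partitioned into packets. Let $\mathbb F$ be the span of their defects, $\delta^\circ$ and $\mathbb R^l$. Give $\mathbb F$ a Euclidean structure extending that of $\mathbb R^l$, and identify it with its dual.

By Lemma 3.3, the cone $\Lambda_{\mathbb F}$ of restrictions of multipliers is the polar of $\mathcal C_{\mathbb F}=\mathcal C\cap\mathbb F$. Let $\Sigma_{\mathbb F}$ be the set of its unit vectors.

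**Proposition 4.1.** *Assume* (A1)–(A3). *There is no continuous map $\theta:\Sigma_{\mathbb F}\to\mathbb R^N_+$ with admissible values such that*
$$\langle m,\delta(\theta(m))\rangle<0\qquad\forall\,m\in\Sigma_{\mathbb F}.$$
*In particular, $\Sigma_{\mathbb F}\neq\emptyset$.*

P r o o f. Suppose that $\theta$ exists. Extend it to $\Lambda_{\mathbb F}$ by positive homogeneity, with $\theta(0)=0$. Write $\xi=\pi\xi+\pi^\circ\xi$ for Moreau's orthogonal decomposition of $\xi\in\mathbb F$ along $\Lambda_{\mathbb F}$ and $\overline{\mathcal C_{\mathbb F}}$. Set
$$\Theta(\xi)=\delta(\theta(\pi\xi))-\pi^\circ\xi.$$
Suppose that $(1-r)\Theta(\xi)-r\xi=0$ for some $r\in[0,1]$. Taking the scalar product with $\pi\xi$ gives $\pi\xi=0$. The equation then gives $\pi^\circ\xi=0$, so $\xi=0$.

Thus $\Theta$ is homotopic to $-\mathrm{id}$ without zeros outside the origin. By homogeneity, $|\Theta(\xi)|\ge c_0|\xi|$ for some $c_0>0$. The Brouwer degree on a large ball shows that
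$$\Theta(\xi)=e(\xi)\ \text{ has a solution for every bounded continuous }e:\mathbb F\to\mathbb F. \tag{11}$$

Fix $\delta^*$ in the relative interior of $\mathcal C_{\mathbb F}$. Put
$$G(\xi)=\Theta(\xi)-\delta^*,\qquad P=\{\xi\in\mathbb F\mid G(\xi)\in\mathbb R^l,\ |G(\xi)|\le1\}.$$
The set $P$ is compact, and it is nonempty by (11). For $\xi\in P$, the defects
$$\delta(\theta(\pi\xi))-G(\xi)=\pi^\circ\xi+\delta^*$$
form a compact subset of the relative interior of $\mathcal C_{\mathbb F}$. They therefore lie in a polytope contained in $\mathcal C_{\mathbb F}$.

At each vertex of this polytope, choose a solution as in the definition of $\mathcal C$. Interpolate affinely on a triangulation with the same vertices. Since (7) is convex and does not involve $\gamma$, we obtain a continuous family $z_\xi$ of solutions of (7) for $\delta(\theta(\pi\xi))$, with
$$g'z_\xi(1)+\gamma_\xi=G(\xi).$$
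Here $\gamma_\xi$ is the $\gamma$-component of $\delta(\theta(\pi\xi))$.

Apply Theorem 3.4 with a small $\varepsilon_0<1$, and let $\widetilde G(\xi)=h^{-2}g(x_\xi(1))$. Extend $G-\widetilde G$ from $P$ to a continuous map $e$ from $\mathbb F$ into the closed unit ball of $\mathbb R^l$. By (11), $G(\xi)=e(\xi)$ for some $\xi$. Then $\xi\in P$ and $\widetilde G(\xi)=0$. The arc $x_\xi$ is thus feasible, close to $\bar x$, and has a smaller cost. This is a contradiction. □

**Corollary 4.2.** *Assume* (A1)–(A3). *Given finitely many packets with pairwise disjoint supports, some $m\in\Sigma$ passes all their tests.*

P r o o f. Otherwise $\theta_i(m)=\max\{0,-\langle m,\delta_i\rangle\}$ would contradict Proposition 4.1. □

**Theorem 4.3** (Second-order maximum principle). *Let $\bar x$ be a strong local minimizer of* (3), *and assume* (A1)–(A3). *For every critical direction $y$ there is a nonzero multiplier $m$ satisfying* (2).

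*If $\mathcal T$ is a convex set of second-order corrections along $y$, then $m$ can be chosen so that also $Q_m(y,\tau)\ge0$ for all $\tau\in\mathcal T$.*

P r o o f. Any finite set of maximality tests with direction $y$ is a packet. Corollary 4.2 and the compactness of $\Sigma$ give the first assertion.

Let $\mathcal T\ne\emptyset$. Consider the tuples $\tau+R\tau'$, where $\tau\in\mathcal T$, $R\ge0$, and $(y,\tau')$ is a maximality test. By Lemma 3.2, they form a convex set of corrections. The same argument gives $m\in\Sigma$ with $Q_m(y,\tau+R\tau')\ge0$ for all of them. Taking $R=0$ gives the inequality, and letting $R\to\infty$ gives (2). □

**Remark 4.4.** By Remark 3.1, the directions considered in [14, Theorems 4.8 and 6.6] are critical. Theorem 4.3 gives their maximality condition without the inward pointing condition, without (V1), and without any second-order variation.

We write transversality and nontriviality in the form used in [14] for control systems. As usual with this form, a multiplier with $\lambda=0$ and $q=0$ on $]0,1]$ may arise from an atom of $\mu$ at $0$. Such an atom is excluded if $C_{K_0}\cap\operatorname{int}C_K(\bar x(0))\ne\emptyset$.

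We come to the main result. The dimension of $\Lambda$ is that of its linear span. It is at least one by Theorem 4.3 with $y=0$.

**Theorem 4.5** (One multiplier). *Let $\bar x$ be a strong local minimizer of* (3), *and assume* (A1)–(A3). *Suppose that $\Lambda$ has finite dimension $d+1$. Then there are a nonzero multiplier $m$ and a set $S\subset[0,1]$ of at most $d$ points such that:*

(a) *condition* (2) *holds for every critical direction $y$ with $S\cap\operatorname{supp}y=\emptyset$;*

(b) *$Q_m(y,\tau)\ge0$ for every critical direction $y$ and every second-order correction $\tau$ along $y$ such that the support of $(y,\tau)$ does not meet $S$.*

P r o o f. *Step 1: localization.* Let $S$ be any closed set, and consider a test whose support misses $S$. This support is compact, so it meets only finitely many components of $[0,1]\setminus S$.

Restrict the test to each of these components and extend it by zero, assigning $w_0$ and $w_1$ to the times $0$ and $1$. The conditions defining a test are local in time and are satisfied by zero. Each piece is therefore a test of the same kind. The spans of the pieces miss $S$, and their defects add up to the original defect.

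Hence (a) and (b) hold as soon as $m$ passes every test whose *span* misses $S$.

*Step 2: choice of the multiplier.* Suppose that no pair $(m,S)$ has this property. By (G), every $m\in\Sigma$ fails $d+1$ tests with pairwise disjoint spans. Failing a test is a weak-star open condition, so a finite list of tests suffices for all $m\in\Sigma$.

Regard each of these tests as a packet, and form $\mathbb F$. The compact set $\Sigma_{\mathbb F}$ lies in the unit sphere of the span of $\Lambda_{\mathbb F}$. This sphere has dimension at most $d$. Apply Lemma 2.4 to $f_i(m)=\langle m,\delta_i\rangle$, with $I_i$ the span of the $i$-th test. We obtain a continuous map $\theta$ on $\Sigma_{\mathbb F}$ with admissible values and $\langle m,\delta(\theta(m))\rangle<0$. This contradicts Proposition 4.1. □

We now allow $\Lambda$ to be infinite dimensional. Let $\Omega$ be the set of times having a neighborhood in $[0,1]$ on which the restrictions of $(p,\psi)$, for $m\in\Lambda$, span a finite dimensional space. The set $\Omega$ is open in $[0,1]$.

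**Theorem 4.6.** *Let $\bar x$ be a strong local minimizer of* (3), *and assume* (A1)–(A3). *Suppose that $\Lambda$ contains no line, which is always the case if $l=0$. Then there are a nonzero multiplier $m$ and a closed set $S\subset[0,1]$ such that* (a) *and* (b) *of Theorem* 4.5 *hold and every compact subset of $\Omega$ contains only finitely many points of $S$.*

P r o o f. *Step 1: a compact convex base.* By Lemma 3.3(b), the linear map $m\mapsto(-\langle m,\delta^\circ\rangle,\eta)$ vanishes on $\Lambda$ only at $0$. If $l=0$, it is positive on $\Lambda\setminus\{0\}$, so $\Lambda$ contains no line.

In general, the image of $\Lambda$ is a convex cone. It is closed because $\Sigma$ is compact. It contains no line, since two multipliers with opposite images have zero sum. Some linear form is therefore positive on its nonzero elements. The multipliers at which this form equals one constitute a weak-star compact convex base $\mathcal B$ of $\Lambda$.

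*Step 2: partition of $\Omega$.* Write $\Omega$ as a union, locally finite in $\Omega$, of compact intervals $J_1,J_2,\dots$ with disjoint interiors. Let $S_0$ consist of their endpoints and of $[0,1]\setminus\Omega$. Let $\mathcal T_j$ be the set of tests supported in the interior of $J_j$.

By the definition of $\Omega$, the functions $m\mapsto\langle m,\delta\rangle$ associated with $\mathcal T_j$ span a space of some finite dimension $d_j$ on $\Lambda$. They thus factor through a weak-star continuous linear map $\pi_j$ into $\mathbb R^{d_j}$.

Say that $m$ is *$b$-good on $J_j$* if there is a set of at most $b$ points of $J_j$ such that $m$ passes all tests of $\mathcal T_j$ whose spans miss this set. This property is closed in $\mathcal B$. Indeed, along a convergent sequence of multipliers we may assume that the exceptional points converge. A compact interval missing their limits eventually misses them.

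*Step 3: induction.* Say that a compact convex set $\mathcal B'\subset\mathcal B$ has property $(H_i)$ if every finite family of tests from $\bigcup_{j\ge i}\mathcal T_j$ with pairwise disjoint spans is passed by some member of $\mathcal B'$. The empty family is included, so $\mathcal B'\neq\emptyset$. By Corollary 4.2, $\mathcal B$ has $(H_1)$. Put
$$b_{ij}=d_j\prod_{i\le i'<j}(d_{i'}+1).$$
Fix $r$. We show by downward induction on $i\le r+1$ that every $\mathcal B'$ with $(H_i)$ contains a multiplier that is $b_{ij}$-good on $J_j$ for all $i\le j\le r$. This is clear for $i=r+1$.

Let $i\le r$. Let $\mathcal G$ be the compact set of members of $\mathcal B'$ that are $b_{i+1,j}$-good on $J_j$ for $i<j\le r$. Take a finite family in $\mathcal T_i$ with pairwise disjoint spans. The members of $\mathcal B'$ passing it form a compact convex set with property $(H_{i+1})$. By induction, this set meets $\mathcal G$.

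Lemma 2.5 therefore applies to $X=\operatorname{co}\pi_i(\mathcal G)$ and the tests of $\mathcal T_i$. By Carathéodory's theorem, the point it provides equals $\pi_i(m)$, where $m$ is a convex combination of $d_i+1$ members of $\mathcal G$. This $m$ is $d_i$-good on $J_i$. For $i<j\le r$, take the union of the exceptional sets of these $d_i+1$ members. It shows that $m$ is $b_{ij}$-good on $J_j$, because $b_{ij}=(d_i+1)b_{i+1,j}$. The induction is complete.

*Step 4: conclusion.* The numbers $b_{1j}$ do not depend on $r$. By compactness, some $m\in\mathcal B$ is $b_{1j}$-good on $J_j$ for every $j$. Let $S$ be the union of $S_0$ and the corresponding finite sets. Then $S$ is closed and is locally finite in $\Omega$. Every compact interval missing $S$ lies in the interior of some $J_j$. Step 1 of the proof of Theorem 4.5 gives (a) and (b). □

## 5. Second-order optimality conditions: control systems

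Let $\widetilde F(t,x)=f(t,x,U(t))$, and let $\bar u$ be a control generating $\bar x$. We write $[t]$ for $(t,\bar x(t),\bar u(t))$. Besides (A1) and (A2), assume:

**(H)** The map $f(t,x,\bar u(t))$ is measurable in $t$. For a.e. $t$, it is $k(t)$-Lipschitz in $x$ near $\bar x(t)$ and differentiable at $\bar x(t)$.

Then $\mathcal A(t)\xi=\{f_x[t]\xi\}$ satisfies (A3), and (i) becomes
$$-\dot p=f_x[t]^*q.$$
By (4), condition (C1) holds whenever
$$\dot y(t)\in f_x[t]y(t)+\mathcal L(t)\quad\text{a.e.} \tag{12}$$
All results of Section 4 thus apply, with the multipliers of the Pontryagin maximum principle.

**Remark 5.1.** Suppose, as in [14], that $f_x(t,\cdot,\cdot)$ is continuous near $(\bar x(t),\bar u(t))$. The set $\mathcal F_C(y;t)$ of [14] consists of the vectors $v$ for which
$$f(t,\bar x+hy,u_h)=\dot{\bar x}+h\dot y+h^2v+o(h^2)$$
for some $u_h\in U(t)$ converging to $\bar u(t)$. Expanding in $x$ with $u_h$ fixed, we obtain (5) and also
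$$f(t,\bar x,u_h)=\dot{\bar x}+h(\dot y-f_x[t]y)+o(h).$$
So $\mathcal F_C(y;t)\subset\mathcal F(y;t)$, and its nonemptiness implies (12). The directions of [14, Theorems 5.10 and 6.9] are therefore critical. Under (A2), Theorem 4.3 yields the maximality conditions of both theorems.

The extension is strict. Minimize $x_3(1)$ for
$$\dot x_1=0,\qquad\dot x_2=|\sin x_1|^{3/2},\qquad\dot x_3=ux_1,\qquad|u|\le1,$$
with $x_2(0)=x_3(0)=0$. Along the zero process, the normalized costate is $(0,0,-1)$. The direction $y\equiv(1,0,0)$ is critical and violates (2), so this process is not optimal. The theorems of [14] cannot use any direction with $y_1\neq0$, since (V1) fails for it.

We next locate $\Omega$. Call a contact time $t_0$ *regular* if the following holds. The set $K$ is of class $C^2$ near $\bar x(t_0)$, with oriented distance $b_K$. Near $t_0$ there is a bounded measurable function $e(t)\in\mathcal L(t)\cap(-\mathcal L(t))$ such that
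$$\langle\nabla b_K(\bar x(t)),e(t)\rangle\ge1\quad\text{a.e.}$$

**Proposition 5.2.** *Assume* (A1), (A2) *and* (H). *The set $\Omega$ contains all times with $\bar x(t)\in\operatorname{int}K$, all isolated contact times, and all regular contact times.*

*If every contact time is isolated or regular, then $\Lambda$ is finite dimensional. If there is no contact time, then $d\le l+\dim N_{K_1}$ in Theorem* 4.5.

P r o o f. Near a time of the first two types, $\psi$ is a step function with at most one jump, at that time, and $p$ solves a linear equation. These times therefore belong to $\Omega$.

Near a regular time, $n(t)=\nabla b_K(\bar x(t))$ is an absolutely continuous unit vector. For every element of the span of $\Lambda$, condition (iv) and the adjoint equation give
$$\langle q,e\rangle=0\ \text{a.e.},\qquad dq=-f_x[t]^*q\,dt+n\,d\sigma,$$
where $\sigma$ is a signed measure. Hence $q^\perp=q-\langle q,n\rangle n$ is absolutely continuous, and
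$$|\dot q^\perp|\le(k+2|\dot n|)|q|,\qquad|q|\le(1+\|e\|_\infty)|q^\perp|\quad\text{a.e.}$$
By Gronwall's lemma, $q^\perp(t_0)$ determines $q$ almost everywhere near $t_0$. Thus $q(t_0)$ and $p(t_0)$ determine $(p,\psi)$ there, and $t_0\in\Omega$.

If $\Omega=[0,1]$, compactness shows that $\Lambda$ is finite dimensional. Without contact times, $\psi=0$ and $m$ is determined by $(\lambda,\eta,\zeta)$. □

The following is a direction-free form of [14, Corollaries 5.11 and 6.10].

**Corollary 5.3.** *Assume* (A1), (A2) *and* (H), *and suppose that $\Lambda$ is finite dimensional or contains no line. Let $m$ and $S$ be given by Theorem* 4.5 *or Theorem* 4.6. *Then, outside one null set of times,*
$$\Big\langle q(t),\sum_ic_if_x(t,\bar x(t),u_i)y(t)\Big\rangle\le\langle q(t),f_x[t]y(t)\rangle$$
*for every critical $y$ satisfying* (12) *and $S\cap\operatorname{supp}y=\emptyset$. Here $\dot{\bar x}(t)=\sum_ic_if(t,\bar x(t),u_i)$ is any convex combination with $u_i\in U(t)$ and $f(t,\cdot,u_i)$ differentiable at $\bar x(t)$.*

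P r o o f. We have $\sum_ic_if_x(t,\bar x,u_i)y\in\mathcal Dy$. By (4), we may add $\dot y-f_x[t]y\in\mathcal L$ to this vector. Then (2) gives the inequality, outside a null set depending only on $y$. Apply this to a countable, uniformly dense subset of the directions considered. □

## 6. The size of the exceptional set

**Example 6.1** (The number $d$ is optimal). Fix $d\ge1$. The state consists of $\sigma\in\mathbb R$ and $(a^j,z^j)\in\mathbb R^2\times\mathbb R^2$ for $1\le j\le d$. The control set is $[0,1]^2$. Divide $[0,1]$ into $4d$ equal intervals, grouped into consecutive blocks $I^1_j,\dots,I^4_j$. Set
$$\dot a^j=u\ \text{ on }I_j^1,\qquad\dot z^j=b(u,a^j)\ \text{ on }I_j^2,\qquad\dot a^j=-u\ \text{ on }I_j^3,$$
with all other derivatives zero, where
$$b(u,a)=(u_1a_2+u_2a_1-u_1a_1,\ \ u_1a_2+u_2a_1-u_2a_2).$$
Take $K=\mathbb R^n$, $l=0$, $\varphi=\sigma$, and
$$K_0=\{a=0,\ z=0\},\qquad K_1=\Big\{\sigma\ge\sum_j\max(z_1^j,z_2^j)\Big\}.$$
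For $u,a\in\mathbb R_+^2$ we have $u_1a_2+u_2a_1\ge\min(u_1a_1,u_2a_2)$, so $\max(b_1,b_2)\ge0$. On $I_j^2$ the vector $a^j$ is constant and nonnegative, and $z^j(1)=b(\int_{I_j^2}u\,dt,a^j)$. Hence the zero process is optimal.

Its multipliers have $\psi=0$ and a constant costate
$$p_\sigma=0,\qquad p_{a^j}=0,\qquad p_{z^j}=-\lambda(\theta_j,1-\theta_j),\qquad\theta\in[0,1]^d.$$
Thus $\dim\Lambda=d+1$, and nonzero multipliers have $\lambda>0$.

Let $\chi_j$ be continuous, zero outside $I^1_j\cup I_j^2\cup I_j^3$, with slopes $1,0,-1$ on these three intervals. For $i=1,2$, let $y^{j,i}$ have $a^j$-component $\chi_je_i$ and all other components zero. These directions are critical.

On $I_j^2$, the set $\mathcal Dy^{j,i}$ contains the vector whose only nonzero component is the $z^j$-component $\chi_jb(e_i,e_i)=-\chi_je_i$. So (2) forces $\theta_j=0$ for $y^{j,1}$ and $\theta_j=1$ for $y^{j,2}$. The supports of the $\chi_j$ are pairwise disjoint, and $S$ must meet each of them. It therefore has at least $d$ points.

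These directions satisfy all hypotheses of [14, Theorem 6.9]: the constant unit vector of the $\sigma$-axis is an admissible second-order variation. The multiplier in that theorem thus cannot be made independent of the direction without an exceptional set.

**Example 6.2** (The restriction to $\Omega$ is needed). Let the state be $(a,z,\sigma)\in\mathbb R^2\times\mathbb R^4\times\mathbb R$, with
$$\dot a=u\in[-1,1]^2,\qquad\dot z=0,\qquad\dot\sigma=|a|^2.$$
Put $G_1=-G_2=a_1^2-a_2^2$ and $G_3=-G_4=2a_1a_2$. Take $K_1=\mathbb R^n$, $l=0$, $\varphi=z_1-\sigma/2$, and
$$K_0=\{a=0,\ \sigma=0,\ z_1=\dots=z_4\},\qquad K=\{z_i\ge G_i(a),\ 1\le i\le4\}.$$
Since $\max_iG_i(a)\ge|a|^2/2$, the zero process is optimal. Assumptions (A1), (A2) and (H) hold.

A multiplier has $q_a=0$, $q_\sigma=\lambda/2$, and $d\psi=(0,-(d\mu_i)_i,0)$. The measures $\mu_i$ are nonnegative, and $\sum_i\mu_i([0,1])=\lambda$. Nonzero multipliers therefore have $\lambda>0$.

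Let $\chi\ne0$ be smooth and supported in any given open subinterval of $]0,1[$. For $j=1,2$, the direction $y^j=(\chi e_j,0,0)$ is critical. It has the correction $\tau^j$ given by
$$v=(0,0,\chi^2),\qquad\kappa=(0,G(\chi e_j),0),\qquad w_0=w_1=0.$$
Since $G(\chi e_1)=-G(\chi e_2)$,
$$Q_m(y^1,\tau^1)+Q_m(y^2,\tau^2)=-\lambda\int_0^1\chi^2\,dt<0.$$
Every nonzero multiplier thus fails an integral test inside every open interval. The only closed set $S$ for which assertion (b) holds is $[0,1]$.
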